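# The Planar k-means Problem Needs Exponent $k^{0.694}$ Unless 3-SAT is Solvable in Time $2^{N^{1-\Omega(1)}}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The planar k-means problem asks for $k$ centers, anywhere in the plane, that minimize the total squared distance from $n$ given points to their nearest centers. We reduce binary constraint satisfaction with $m$ constraints, over a domain of any size, to planar k-means with $k=O(m^{1.44})$. Consequently, an exact algorithm with running time $L^{O(k^{0.694})}$ on rational inputs of bit length $L$ would decide 3-SAT with $N$ clauses in time $2^{O(N^{1-\delta})}$ for some $\delta>0$. We also show that, for every fixed $\varepsilon>0$, the problem is NP-hard for distinct points whose largest and smallest distances have ratio at most $n^{1/2+\varepsilon}$. This answers a question of Mahajan, Nimbhorkar and Varadarajan.

## 1. Introduction

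An instance of planar k-means consists of a set $S$ of $n$ points with rational coordinates, an integer $k$ and a rational bound $R$. The question is whether some $k$ centers in $\mathbb R^2$ bring the sum of squared distances from the points to their nearest centers down to $R$. We write $L$ for the bit length of the instance. The *spread* of $S$ is the ratio of its largest distance to its smallest.

The problem has polynomial-time approximation schemes [5, 6]. Inaba et al. [7] solve it exactly with $n^{O(k)}$ arithmetic operations, and Bai, Fomin and Xu [3] recently lowered the exponent to $O(k/(\log k)^{2/3})$. If the centers must come from a given list, exponent $O(\sqrt k)$ suffices, as shown by Cohen-Addad et al. [4]. This also covers polynomially bounded integer coordinates, for which all possible centroids can be listed.

Mahajan, Nimbhorkar and Varadarajan [11] and, independently, Vattani [16] proved that the problem is NP-hard. The authors of [11] ask how hardness depends on $k$, and whether it survives when the spread is linear in $n$. Bai et al. [2] show that running time $2^{O(n^a)}L^{O(1)}$ with $a<1/2$ would give a polynomial saving in the exponent for 3-SAT. As $k\le n$, this is evidence against exponents $k^a$ with $a<1/2$. W[1]-hardness, and evidence that a linear exponent is needed, are given in [3], but only from dimension three onwards.

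In this paper we move the planar threshold past $2/3$. Let $c$ be the solution of
$$5^c=2+3\cdot 2^c,\qquad\text{and let }\alpha=1/c=0.6949\ldots$$
Since $5^{1.44}>10.15>2+3\cdot2^{1.44}$, we have $c<1.44$ and $\alpha>0.694$. Our main result is the following reduction.

**Theorem 1.** *Fix $\varepsilon>0$. A 2-CSP instance with $m$ constraints and domain size $q$ can be transformed, in time $2^{m^{O(1)}}q^{O(1)}$, into an equivalent planar k-means instance with $k=O(m^c)$. Its $n$ points are distinct, unweighted and rational, and have spread at most $n^{1/2+\varepsilon}$.*

**Corollary 2.** *Suppose that planar k-means can be decided in time $f(k)L^{O(k^a)}$, where $0<a<\alpha$ is a constant.*

1. *Then 2-CSP can be decided in time $g(m)\,q^{O(m^{a/\alpha})}$ for some function $g$.*
2. *If moreover $f(k)\le 2^{k^{O(1)}}$, then 3-SAT with $N$ clauses can be decided in time $2^{O(N^{1-\delta})}$ for some $\delta>0$.*

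By a theorem of Marx [14], the first conclusion contradicts the Exponential Time Hypothesis. A refutation of that hypothesis has been announced (see [3, Section 1.2]), so we do not rest any statement on it. The running time reported there saves only a subpolynomial factor in the exponent, and does not yield the second conclusion. Theorem 1 also implies W[1]-hardness in the parameter $k$, since finding an $\ell$-clique is a 2-CSP with $\binom{\ell}{2}$ constraints.

The same construction settles the question about the spread.

**Theorem 3.** *For every fixed $\varepsilon>0$, planar k-means is NP-hard for sets of $n$ distinct rational points of spread at most $n^{1/2+\varepsilon}$.*

The constant $1/2$ is best possible, because any $n$ points in the plane have spread $\Omega(\sqrt n)$.

Our proof passes through an energy minimization problem on planar graphs. Drawing a constraint graph in the usual way costs $d^2$ gadgets when one bundle of $d$ edges crosses another. We send both bundles through a single cluster, one in each coordinate of its centroid, at cost $O(d^c)$. The difficulty is that the cost of this cluster contains the square of a long sum, which must be cancelled without crossings. We do this by recursion.

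Several ingredients have precedents. Heavy groups of points fix the coarse clustering, as in [11]. Storing two messages together with their sum is the idea behind Karatsuba multiplication [8] and network coding [1]. Reading many choices off one real number at separated scales appears in lower bounds for parametric shortest paths [15]. A few centers also encode many choices in the higher-dimensional reduction of [3].

Section 2 collects definitions and known facts. Section 3 reduces 2-CSP to the planar energy problem, and Section 4 reduces that problem to k-means.

## 2. Preliminaries

The cost of a cluster $C$ is the sum of squared distances from its points to its centroid, and the cost of a clustering is the sum over its clusters. The k-means optimum is the least cost of a clustering into at most $k$ clusters. It is attained by sending each point to a nearest center of an optimal solution. For every point $s$,
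$$\mathrm{Cost}(C)=\sum_{p\in C}|p-s|^2-\frac1{|C|}\Big|\sum_{p\in C}(p-s)\Big|^2. \tag{1}$$

**Definition 4.** *A 2-CSP instance has variables with domain $\{0,\dots,q-1\}$ and $m$ constraints, each listing the allowed pairs of values of two variables. Every variable occurs in a constraint. The question is whether all constraints can be satisfied.*

**Definition 5.** *A network has a simple planar bipartite graph $\Gamma$ without isolated vertices, whose two sides are called switches and hubs. Each switch $u$ has a state $x_u$ from a finite set. A function is visible from a hub $v$ if it has the form $\sum_{u\sim v}g_u(x_u)$. The energy of the network is*
$$E(x)=\sum_u\varphi_u(x_u)-\sum_v\big(\omega_{v,1}G_{v,1}(x)^2+\omega_{v,2}G_{v,2}(x)^2\big),$$
*where $G_{v,i}$ is visible from $v$ and $\omega_{v,i}\ge0$. All numbers are rational, and functions of one state are given as tables. The network is feasible if $\min E\le0$.*

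Thus each hub may subtract two squares. By repeating states, we can give all switches the same number of states.

If $y$ and $y'$ are functions of the states of two switches, then a hub adjacent to both provides the energy term
$$(y-y')^2=2y^2+2y'^2-(y+y')^2.$$
We call such a hub a *link*.

We use the following two known results.

**Proposition 6.**

1. *([10, 12]) The vertices of a simple planar graph on $N$ vertices can be represented by discs with disjoint interiors inside the unit disc, so that adjacent vertices have tangent discs and all radii are at least $2^{-O(N^2)}$.*
2. *([9, Theorems 3.1 and 4.1]) Take a 2-CSP instance with $N$ constraints, bounded degree and bounded domain size, and an even $m$ with $6\le m\le N$. An equivalent instance with $O(m)$ constraints and domain size $q=2^{O((N/m)\log m)}$ can be computed in time $(Nq)^{O(1)}$.*

For the first item, extend the graph to a triangulation. By [12], a triangulation of maximum degree $\Delta$ has a disc packing in which tangent discs have radii within a factor $2^{O(\Delta)}$ of each other.

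## 3. Reduction from 2-CSP to networks

### 3.1. Properties of the gadgets

Until Section 3.3, states are arbitrary integers, and linear and quadratic forms have coefficients in the polynomial ring $\mathbb Q[\theta]$. We think of $\theta$ as infinitesimal: a polynomial is *positive* if its lowest-order nonzero coefficient is positive.

Let $F$ be a quadratic form, $A$ a linear form and $\Lambda$ a group of integer vectors. We say that $(F,A)$ *certifies* $\Lambda$ if

- $F-A^2$ is zero on $\Lambda$ and positive at every other integer vector, and
- $A$ is injective on $\Lambda$.

A *gadget of rank $D$* is a bipartite graph of switches and hubs, drawn without crossings in a disc. Two or three hubs, the *terminals*, lie on the boundary, and one of them is the *source*. The gadget comes with forms $F,A$ in its states and a group $\Lambda$, satisfying the following.

1. $F$ is a diagonal form minus at most two terms $\omega G^2$ for each non-terminal hub. Here $G$ is a linear form visible from that hub, and the polynomial $\omega$ has nonnegative coefficients.
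2. $A$ is visible from the source, and $(F,A)$ certifies $\Lambda$.
3. Every terminal has a *window*. This is a list of $D$ adjacent switches such that restriction to their states is a bijection $\Lambda\to\mathbb Z^D$.

By property 3, every linear form agrees on $\Lambda$ with a form visible from any chosen terminal. A gadget is a *wire* if it has two terminals, and a *triangle* if it has three.

### 3.2. The Details of the Gadgets

We combine certificates in three ways.

**Lemma 1.** *Let pairs $(F_i,A_i)$, on disjoint sets of variables, certify groups $\Lambda_i$. Let $\eta$ be the least power of $\theta$ whose degree exceeds the degrees of all coefficients of the $F_i$ and $A_i^2$.*

1. *(Copy) If the pairs are $j$ copies of one pair certifying $\Lambda$, then*
$$F=\tfrac1j\textstyle\sum_i F_i,\qquad A=\tfrac1j\sum_i A_i$$
*certify $\{(x,\dots,x):x\in\Lambda\}$.*

2. *(Parity) If the pairs are three copies of one pair certifying $\Lambda$, then*
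$$\begin{aligned}F&=2(1+\eta+\eta^2)\textstyle\sum_iF_i-\tfrac13\big((1+2\eta)A_1-(2+\eta)A_2+(1-\eta)A_3\big)^2,\\ A&=(A_1-A_3)+\eta(A_2-A_3)\end{aligned}$$
*certify $\{(x_1,x_2,x_3)\in\Lambda^3:x_1+x_2+x_3=0\}$.*

3. *(Rotation) For $i=1,2$, let $A_i'$ be any linear form in the variables of the $i$-th pair that agrees with $A_i$ on $\Lambda_i$. Then*
$$F=(1+\eta^2)(F_1+F_2)-(A_2-\eta A_1')^2,\qquad A=A_1+\eta A_2'$$
*certify $\Lambda_1\times\Lambda_2$.*

**Proof:** (1) We have
$$F-A^2=\tfrac1j\sum_i(F_i-A_i^2)+\tfrac1j\sum_i(A_i-A)^2.$$
This is nonnegative. It vanishes exactly when all $j$ vectors lie in $\Lambda$ and have the same value $A_i$. By injectivity, this means that they are equal. On such tuples $A=A_1$, which is injective.

(2) The vectors $(1,1,1)$, $(1,\eta,-1-\eta)$ and $(1+2\eta,-2-\eta,1-\eta)$ are orthogonal. Their squared lengths are $3$, $P$ and $3P$, where $P=2(1+\eta+\eta^2)$. Hence
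$$F-A^2=P\Big[\sum_i(F_i-A_i^2)+\tfrac13(A_1+A_2+A_3)^2\Big].$$
This is nonnegative. By linearity and injectivity, it vanishes exactly on the stated group. If also $A=0$, then the choice of $\eta$ forces $A_1=A_2=A_3$. These values sum to zero, so they all vanish, and so do the three vectors.

(3) On $\Lambda_1\times\Lambda_2$ we have $F=A^2$, because
$$(1+\eta^2)(A_1^2+A_2^2)=(A_1+\eta A_2)^2+(A_2-\eta A_1)^2.$$
At every integer vector,
$$F-A^2\equiv(F_1-A_1^2)+(F_2-A_2^2)\pmod\eta.$$
Outside $\Lambda_1\times\Lambda_2$, the right side is positive and has smaller degree than $\eta$, so the left side is positive too. Finally, on $\Lambda_1\times\Lambda_2$ the value $A=A_1+\eta A_2$ vanishes only if $A_1=A_2=0$. □

**Lemma 2.** *For every integer $d\ge1$, a wire of rank at least $d$ with $O(d^c)$ vertices can be constructed in time $d^{O(1)}$. If a vector of its group has entries of absolute value at most $q$ on a window, then all its entries have absolute value at most $d^{O(1)}q$.*

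**Proof:** For every rational $d>1/5$ we construct a wire and a triangle *of order $d$*, with the same rank $D(d)\ge d$.

If $d\le1$, take one switch adjacent to all terminals, with $F=x^2$, $A=x$ and $\Lambda=\mathbb Z$. The rank is 1.

If $d>1$, we use one new hub $v$, some wires of order $d/5$ and some triangles of order $2d/5$.

*The wire with source $a$ and second terminal $b$.* Draw the path $a,v,b$ across the disc, and replace both its edges by wires with source $v$. On each side of the path, put a triangle with terminals $a,v,b$. One triangle has source $v$ and the other has source $a$. Combine the four parts as follows.

1. Apply Copy to the two wires.
2. Apply Rotation to the result and the triangle with source $v$, taking $A_i'=A_i$. Both linear forms are visible from $v$, so this subtracts one square at $v$. Call the outcome $(F_2,A_2)$. The form $A_2$ is visible from $v$.
3. Let $(F_1,A_1)$ be the pair of the triangle with source $a$. Its window at $v$ gives a form $A_1'$ visible from $v$. The windows at $a$ of the wire $va$ and of the other triangle give a form $A_2'$ visible from $a$. Apply Rotation.

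The last step subtracts $(A_2-\eta A_1')^2$, which is a second square at $v$. The resulting form $A_1+\eta A_2'$ is visible from $a$.

*The triangle with source $a$ and further terminals $b,b'$.* Draw $K_4$ on $a,b,b',v$ with $v$ inside. Replace the edges $ab$, $av$ and $ab'$ by wires with source $a$, and erase the other edges. In each of the three inner faces, put a triangle with source $v$. Combine the six parts as follows.

1. Apply Copy to the three wires. This gives $(F_1,A_1)$, with $A_1$ visible from $a$.
2. Apply Parity to the three triangles. This subtracts one square at $v$ and gives $(F_2,A_2)$, with $A_2$ visible from $v$.
3. The window at $v$ of the wire $av$ gives a form $A_1'$ visible from $v$. Two of the triangles touch $a$, and on the certified group they determine the third. So their windows give a form $A_2'$ visible from $a$. Apply Rotation.

Again $v$ subtracts two squares in all, and the final linear form is visible from $a$.

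In both constructions, every terminal touches one smaller wire and two smaller triangles. The vectors of these three parts can be chosen freely in their groups, and they determine the rest. So the union of their three windows is a window, and
$$D(d)=D(d/5)+2D(2d/5)\ge d.$$

We claim that the gadget with $j\in\{2,3\}$ terminals has at most $j(5d)^c$ switches. This is clear for $1/5<d\le1$. For $d>1$ it consists of $j$ wires and $j$ triangles, so by induction the number of switches is at most
$$j\big(2d^c+3(2d)^c\big)=j(5d)^c.$$
Switches are the leaves of the recursion tree, and non-terminal hubs are its inner nodes. Hence there are $O(d^c)$ vertices.

The recursion has depth $O(\log d)$. The factor by which entries can exceed those on a window at most doubles at each level, and only because of Parity. Each level performs a constant number of sums, products and substitutions of forms, and all denominators divide powers of 6. Degrees and bit lengths therefore grow by at most a constant factor per level, plus $O(\log d)$. All these quantities remain $d^{O(1)}$. □

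### 3.3. Dealing with the crossings

**Lemma 3.** *From a 2-CSP instance one can construct, in time $(mq)^{O(1)}$, a network with $O(m^c)$ vertices that is feasible if and only if the instance is satisfiable.*

**Proof:** Repeat constraints until $m$ is a power of two. Put a switch for each variable on the left, with $q$ states. Put a switch for each constraint on the right. Its states are the $q^2$ pairs of values, with energy 0 for allowed pairs and 1 for the others. Join each constraint to its two variables by curves, which we call *strands*. The $2m$ strands must be permuted on their way from left to right.

*Routing.* An *exchange* lets two adjacent blocks of strands cross, keeping the order within each block. We charge $d^c$ for an exchange involving $d$ strands.

Any marked subset of $d$ strands, where $d$ is a power of two, can be moved to the front as follows. Treat both halves recursively, and then exchange the unmarked part of the first half with the marked part of the second. The charge satisfies $P(d)\le2P(d/2)+d^c$, so it is $O(d^c)$, since $c>1$.

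To realize an arbitrary permutation, move the strands destined for the first half to the front, and recurse on both halves. The same type of recurrence gives total charge $O(m^c)$.

*Replacing an exchange.* For an exchange of $d$ strands, take four copies of the wire of Lemma 2. Identify their sources into one hub $z$, and point one copy along each of the four bundles leaving the crossing. Draw opposite copies as mirror images of each other, and delete the four outer terminals.

The window switches at a deleted terminal can be reached from outside along their former edges. Attach the two ends of each interrupted strand to corresponding window switches of opposite copies. The mirror drawing preserves the order within a block, so no crossing remains.

For each pair $(F,A)$, $(F',A')$ of opposite copies, add the energy
$$F+F'-\tfrac12(A+A')^2. \tag{2}$$
The two pairs use two squares at $z$. By Lemma 1(1), expression (2) is nonnegative, and it vanishes exactly when both copies carry the same vector of $\Lambda$.

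Restrict the states to integers of absolute value at most $d^{O(1)}q$, as in Lemma 2. Then every assignment of values from $\{0,\dots,q-1\}$ to a window still extends to a vector of $\Lambda$. After clearing denominators, each value of (2) is an integer polynomial with coefficients bounded in absolute value by some integer $H$ of polynomial bit length. Substitute $\theta=1/(H+1)$. This preserves all signs, because $H(\theta+\dots+\theta^j)<1$ for every $j$.

*Finishing.* Every remaining piece of a strand joins two switches. Replace it by a link comparing the two values it should carry. The graph is planar and has $O(m^c)$ vertices. The energy is a sum of nonnegative terms. They can all vanish exactly when the values of the variables can be chosen so that every constraint receives an allowed pair. □

## 4. Reduction from networks to k-means

Consider a network whose switches all have states $\{0,\dots,q-1\}$, with $q\ge2$. We first normalize it.

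The values of its energy have a common denominator of polynomial bit length, so feasible and infeasible networks are separated by a gap. Absorb sufficiently accurate rational approximations of the numbers $\sqrt{\omega_{v,i}}$ into the tables. Subtract from each table its value at state 0. The resulting changes are constants or functions of single states, and we move the latter into the $\varphi_u$. After scaling, we obtain in polynomial time an energy
$$E(x)=\sum_u\varphi_u(x_u)-\sum_v\Big|\sum_{u\sim v}g_{uv}(x_u)\Big|^2 \tag{3}$$
and rationals $\tau$ and $\gamma>0$ with the following properties:

- The tables $\varphi_u$, with values in $\mathbb Q$, and $g_{uv}$, with values in $\mathbb Q^2$, vanish at 0 and have norm at most 1.
- If the network is feasible then $\min E\le\tau-\gamma$. Otherwise $\min E\ge\tau+\gamma$.

### 4.1. Properties of the layout

A *layout* of $\Gamma$ consists of distinct rational points, called *sites* and *posts*. A post $e$ has a position $m_e$, an even positive multiplicity $\kappa_e$, and two sites, its *head* $e^+$ and its *tail* $e^-$. For $s=e^\pm$ put
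$$f_{e,s}=\pm\kappa_e(m_e-s).$$
We require the following.

1. There is a site for each vertex of $\Gamma$. Each edge $uv$, where $u$ is the switch, has four more sites $z_1,\dots,z_4$ and eight posts. The posts join $u$ to $z_1$, each $z_i$ with $i\le3$ to $z_{i+1}$, and each $z_i$ to $v$. We say that $u$ *owns* these posts, the sites $z_i$ and its own site.
2. Each post is equidistant from its two sites, and strictly farther from all other sites.
3. For each site $s$ that is not a hub, the form
$$Q_s(x)=\sum_{\{e,e'\}\text{ at }s}\langle f_{e,s},f_{e',s}\rangle(x_e-x_{e'})^2$$
is nonnegative for real $x$. It vanishes only if all $x_e$ with $e$ at $s$ are equal.
4. For each edge $uv$, its four posts at $v$ satisfy $\sum_e f_{e,v}=0$ and $\sum_e\pm\kappa_e=0$, with the signs used in $f_{e,v}$. The points $v,z_1,z_2$ are not collinear.

The number $k$ of centers is the number of sites:
$$k=|V(\Gamma)|+4|E(\Gamma)|=O(|V(\Gamma)|).$$
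A *bound* for the layout is an integer $B\ge k$, divisible by every $\kappa_e$, such that all coordinates lie in $B^{-1}\mathbb Z\cap[-B,B]$.

Section 4.2 turns a layout into a k-means instance in which some points coincide. Section 4.3 constructs a layout, and Section 4.4 separates the points.

### 4.2. Correctness of the Reduction

Fix an integer $t\ge4$ with $3/(2t+2)\le\varepsilon$. For an integer $w$, put
$$W=w^{2t},\qquad M=w^2W,\qquad h=w^{-t-3}.$$
Here and in Section 4.4, $O(\cdot)$ hides factors that are polynomial in $B$ and $q$ and independent of $w$. We take $w$ to be a sufficiently large polynomial in $B$ and $q$.

The instance has two kinds of points.

- Each post $e$ has $q$ *batches*, numbered $1,\dots,q$, each consisting of $\kappa_e$ *light points* near $m_e$.
- Each site $s$ has an *anchor* of $W_s$ points. They are taken from a $\lceil\sqrt{W_s}\rceil\times\lceil\sqrt{W_s}\rceil$ grid of spacing $h$, and translated to have centroid $s$.

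A clustering is *regular* if it has one cluster $C_s$ for each site, $C_s$ contains the anchor of $s$, and every light point goes to the head or the tail of its post.

A state vector $x$ defines a regular clustering $\mathcal C(x)$. At every post owned by $u$, batches $1,\dots,x_u$ go to the head and the others go to the tail. By property 4, the number of light points that a hub receives in $\mathcal C(x)$ does not depend on $x$. For a hub $v$, choose $W_v$ so that $|C_v|=M$ in these clusterings. For every other site put $W_s=W$. Then $W\le W_s\le M$ for all sites, and each anchor lies within $2/w^2$ of its site.

The *price* of a light point $p$ at the post $e$ is
$$\pi(p)=|p-e^+|^2-|p-e^-|^2=2\langle p-m_e,\ e^--e^+\rangle.$$
Let $T_s$ be the sum of $p-s$ over the light points of $C_s$. By (1), a regular clustering has cost
$$K_0+\sum_{p\text{ sent to a head}}\pi(p)-\sum_s\frac{|T_s|^2}{|C_s|}, \tag{4}$$
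where $K_0$ does not depend on the clustering.

Put $T_s^0=\sum_{e:\,e^-=s}q\kappa_e(m_e-s)$, and define $\lambda_e$ and $\nu_e$ by the polynomial identity
$$\sum_{s\text{ not a hub}}\Big(\Big|T_s^0+\sum_{e\text{ at }s}x_ef_{e,s}\Big|^2+Q_s(x)\Big)=\text{const}+\sum_e(\lambda_ex_e^2+\nu_ex_e). \tag{5}$$
This is possible because the mixed terms on the left cancel. Every post has a site that is not a hub, so $\lambda_e>0$ by property 3.

Let $\beta_b=2b-1$ for $b<q$, and let $\beta_q=2q$. A placement of the light points has *error* $\xi$ if every point $p$ of batch $b$ at post $e$ satisfies
$$|p-m_e|=O(w^{-2}),\qquad\Big|\kappa_e\pi(p)-\frac{\lambda_e\beta_b+\nu_e}{W}\Big|\le\xi.$$

**Lemma 4.** *Consider a placement with error $\xi\le2/(wW)$.*

1. *The costs of any two clusterings $\mathcal C(x)$ differ by $O(\xi+1/M)$.*
2. *Some clustering $\mathcal C(x)$ is optimal.*

**Proof:** Take a regular clustering. Let $\kappa_ex_e$ be the number of points that post $e$ sends to its head. Let $\kappa_eY_e$ be the sum of $\beta_b$ over these points, where $b$ is the batch of the point.

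A hub contributes $O(1/M)$ to the last sum in (4). For any other site,
$$T_s=T_s^0+\sum_{e\text{ at }s}x_ef_{e,s}+O(w^{-2}),\qquad |C_s|=W+O(1).$$
By (4) and (5), the cost is therefore
$$K+\frac{\Phi}{W}+O(\xi+1/M),\qquad \Phi=\sum_e\lambda_e(Y_e-x_e^2)+\sum_{s\text{ not a hub}}Q_s(x), \tag{6}$$
where $K$ does not depend on the clustering.

For given $x_e$, the quantity $Y_e$ is least exactly when the batches are filled in order. This least value is the piecewise linear function of $x_e$ that equals $j^2$ at $j=0,\dots,q-1$ and $q^2+1$ at $q$. Hence $Y_e\ge x_e^2$. Equality holds exactly when $x_e\in\{0,\dots,q-1\}$ and the head receives precisely the first $x_e$ batches.

The posts owned by a switch are connected through the sites it owns. So by property 3, $\Phi\ge0$, with equality exactly for the clusterings $\mathcal C(x)$. This proves the first claim.

Moreover, $\Phi$ is an integer multiple of $B^{-4}$, while the error term in (6) is $O(1/(wW))$. For large $w$, every $\mathcal C(x)$ is thus cheaper than every other kind of regular clustering.

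It remains to find an optimal clustering that is regular. Centers placed at the sites have cost $O(1+M/w^4)=O(W/w^2)$. Each anchor has at least $W$ points, so an optimal solution has a center within $O(1/w)$ of every site. There are $k$ sites, at least $1/B$ apart, so this accounts for all centers. Each anchor is nearest to its own center. In property 2, unequal squared distances differ by at least $B^{-2}$. Hence every light point is nearest to the center of its head or its tail. □

We now place the light points so that the small differences between the clusterings $\mathcal C(x)$ reproduce the energy. Put $\mu=1/(MW^2)$.

**Lemma 5.** *In time polynomial in $B$ and the bit length of the network, one can compute a rational placement with error $2/(wW)$ such that, for every state vector $x$,*
$$\big|\mathrm{Cost}(\mathcal C(x))-\mathrm{Cost}(\mathcal C(0))-\mu E(x)\big|\le\mu\gamma/2.$$
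*The points of each batch coincide and lie within $O(1/W)$ of their post.*

**Proof:** Let $n_e=(e^--e^+)/(2\kappa_e|e^--e^+|^2)$. Moving a batch by $\sigma n_e$ raises its total price by $\sigma$. Moving it parallel to the bisector of $e^+$ and $e^-$ does not change its price.

*Step 1: prices.* Put batch $b$ of post $e$ at $m_e+\frac{\lambda_e\beta_b+\nu_e}{W}n_e$. This placement has error 0.

*Step 2: hubs.* Fix an edge $uv$ and $1\le b<q$. When $x_u$ rises from $b-1$ to $b$, the vector $T_v$ changes by a signed sum over four batches. Its main term $\sum_ef_{e,v}$ is zero, so the change is $O(1/W)$.

The bisectors of $v,z_1$ and of $v,z_2$ are not parallel. So we can slide batch $b$ of these two posts along their bisectors, by $O(1/W)$, to make the change exactly
$$\big(g_{uv}(b)-g_{uv}(b-1)\big)/W.$$
This amounts to solving two linear equations. Do it for all edges and all $b$. The error is still 0, and in $\mathcal C(x)$ we now have
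$$T_v(x)=T_v(0)+\frac1W\sum_{u\sim v}g_{uv}(x_u),\qquad|C_v|=M.$$
Substituting in (4) gives
$$\mathrm{Cost}(\mathcal C(x))-\mathrm{Cost}(\mathcal C(0))=\sum_u\psi_u(x_u)-\mu\sum_v\Big|\sum_{u\sim v}g_{uv}(x_u)\Big|^2, \tag{7}$$
with $\psi_u(0)=0$. The table $\psi_u$ collects the terms of the posts and sites owned by $u$, and the cross terms of $g_{uv}$ with $T_v(0)$. Lemma 4(1), applied to state vectors with one nonzero entry, shows that $\psi_u(j)=O(1/M)$.

*Step 3: switches.* For each switch $u$, choose one post $e$ at its own site. Neither site of $e$ is a hub. Move batch $b$ of $e$ by $(\sigma_b-\sigma_{b-1})n_e$, where $\sigma_0=\sigma_q=0$ and $|\sigma_j|\le1/(wW)$. The error is now at most $2/(wW)$.

In state $j$, this raises the total price by $\sigma_j$, and changes $T_{e^+}$ and $T_{e^-}$ by $\pm\kappa_e\sigma_jn_e$. So (7) remains valid, with $\psi_u(j)$ changed by a quadratic polynomial in $\sigma_j$ alone. This change is $\sigma_j+O(|\sigma_j|/W)$.

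The allowed interval for $\sigma_j$ has endpoints $\pm w/M$, whereas the desired change $\mu\varphi_u(j)-\psi_u(j)$ is $O(1/M)$. For large $w$, the desired change lies between those at the endpoints. Bisection finds a rational $\sigma_j$ with
$$|\psi_u(j)-\mu\varphi_u(j)|\le\mu\gamma/(2k)$$
in polynomial time. Comparing (7) with (3) completes the proof. □

Put $R=\mathrm{Cost}(\mathcal C(0))+\mu\tau$. By Lemmas 4 and 5, the k-means optimum is at most $R$ if and only if the network is feasible.

### 4.3. The Details of the Layout

**Lemma 6.** *If $\Gamma$ has $N$ vertices, then a layout with bound $2^{N^{O(1)}}$ can be found in time $2^{N^{O(1)}}$.*

**Proof:** Properties 1–4 can be checked in polynomial time. By exhaustive search, it is therefore enough to show that such a layout exists. Take the discs of Proposition 6(1), and let $\rho$ be the least radius.

*Separation.* Call the disc centers, and the tangency points of the edges of $\Gamma$, *landmarks*. Let $o$ be the tangency point of an edge. Every center is at distance at least $\rho$ from $o$. Any other tangency point $z$ lies on a third disc. Shrink the three discs inside themselves to radius $\rho$, keeping $o$ on the first two and $z$ on the third. The third center is at distance at least $2\rho$ from the other two, and hence at least $\sqrt3\rho$ from their midpoint $o$. So $|z-o|\ge\rho/2$.

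Now let $s$ be either endpoint of the edge, and let $y$ be the midpoint of $s$ and $o$. Every landmark $z\ne s,o$ has $|z-s|\ge|o-s|$. Therefore
$$|z-y|^2-|s-y|^2=\tfrac12\big(|z-s|^2+|z-o|^2-|s-o|^2\big)\ge\rho^2/8. \tag{8}$$

*Positions.* Let $\delta$ be a power of $1/2$ that is a sufficiently small constant multiple of $\rho^2$. Round the centers to the grid $\delta\mathbb Z^2$, and use them as the sites of the vertices.

For an edge $uv$, use coordinates whose basis consists of $v-u$, as the vertical unit vector, and its rotation by a right angle. Choose the origin on the segment $uv$, within $O(\delta)$ of the tangency point, so that $v=(0,r)$ and $u=(0,-r')$ with $r,r'\in\delta\mathbb Z$. Then $r+r'=1$ and $r,r'=\Omega(\rho)$.

For a value $\zeta\in\{\delta,2\delta\}$ chosen below, put $z_i=(i\zeta,0)$. Place the posts as follows.

| sites of the post | position |
|---|---|
| $z_i,\ v$ | $\big(i\zeta,\ (r^2+i^2\zeta^2)/(2r)\big)$ |
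| $z_i,\ z_{i+1}$ | $\big((i+\frac12)\zeta,\ -\zeta\big)$ |
| $z_1,\ u$ | $\big(\zeta,\ -(r'^2+\zeta^2)/(2r')\big)$ |

Each post is equidistant from its two sites, and strictly farther from the other sites $z_j$ of the same edge. Posts of the first and third kinds lie within $O(\delta)$ of a midpoint $y$ as in (8). Posts of the second kind lie within $O(\delta)$ of $o$. Every site lies within $O(\delta)$ of its landmark. Property 2 now follows from (8) and from the bound $|z-o|\ge\rho/2$.

*Heads and tails.* Give $z_1,\dots,z_4$ alternating signs. A positive $z_i$ is the head of its post with $v$ and the tail of its other posts. For a negative $z_i$, the roles are reversed.

Up to one common sign, the vectors $f_{e,z_i}$ are positive multiples of $(0,1)$, $(\frac12,1)$ or $(-\frac12,1)$. Their inner products are positive. So property 3 holds at $z_i$, whatever the multiplicities.

Give the four posts at $v$ the multiplicities $2,6,6,2$. Their signs alternate, and their positions are quadratic in $i$. Third differences of a quadratic vanish, so property 4 holds.

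*Switches.* Let $d_1,\dots,d_j$ be the vectors from a switch $u$ to its posts. In the coordinates of its edge, such a vector is $(\zeta,(r'^2-\zeta^2)/(2r'))$. The two choices of $\zeta$ give non-parallel vectors. So we can choose $\zeta$ on each edge to ensure $\langle d_1,d_i\rangle\ne0$.

Reversing all signs on an edge reverses its vector $f_{e,u}$. We can thus make the inner product of the first of these vectors with each of the others positive. Give the first post multiplicity $\kappa$, and give every post not yet treated multiplicity 2. Then
$$Q_u=\kappa\sum_{i\ge2}a_i(x_i-x_1)^2+\sum_{2\le i<l}a_{il}(x_i-x_l)^2,$$
where $a_i>0$, and the $a_i$ and $a_{il}$ do not depend on $\kappa$. Since $(x_i-x_l)^2\le2(x_i-x_1)^2+2(x_l-x_1)^2$, property 3 holds for any even $\kappa>2j\max|a_{il}|/\min a_i$. If $j\le2$, take $\kappa=2$.

There are $O(N)$ numbers in the layout, each with $O(\log(N/\rho))$ bits. This gives the stated bound. □

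### 4.4. Dealing with the coincident points

Take the placement of Lemma 5. For a post $e$, let $v_e$ be the rotation of $B(e^--e^+)$ by a right angle, so that $|v_e|\ge1$. Move the $\kappa_e$ points of batch $b$ by the vectors
$$\pm\,i\,h\,v_e,\qquad (b-1)\kappa_e/2<i\le b\kappa_e/2.$$
Prices and batch centroids do not change, and each point moves by $O(h)$. Hence Lemma 4 still applies. By (4), the cost differences in Lemma 5 are unchanged. We compute $R$ from the new positions.

Since $t\ge4$, two light points of one post are now at distance at least $h-O(1/W)\ge h/2$. Two points of one anchor are at distance at least $h$. All other pairs are at distance at least $1/(2B)$. The diameter is $O(1)$, so the spread is $O(w^{t+3})$, which is at most $w^{t+4}$. As $n\ge M=w^{2t+2}$, the spread is at most
$$n^{(t+4)/(2t+2)}\le n^{1/2+\varepsilon}.$$
Also $n=O(M)$, which is polynomial in $B$ and $q$. We have proved the following.

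**Lemma 7.** *Fix $\varepsilon>0$. Given a network and a layout with bound $B$, one can compute a planar k-means instance that is a yes-instance exactly when the network is feasible. The time is polynomial in $B$ and the bit length of the network. The instance has $k=O(|V(\Gamma)|)$, and its $n$ points are distinct and have spread at most $n^{1/2+\varepsilon}$.*

### 4.5. Proofs of the main results

**Proof of Theorem 1:** Apply Lemmas 3, 6 and 7 in turn. □

**Proof of Corollary 2:** We may assume that $f$ is nondecreasing. Theorem 1 gives $k^a=O(m^{a/\alpha})$ and $L\le2^{m^{O(1)}}q^{O(1)}$. This proves the first claim.

For the second, take a formula with $N$ clauses. Make one CSP variable per clause, ranging over the assignments that satisfy that clause. Require consecutive occurrences of each Boolean variable to agree. This instance has $O(N)$ constraints, bounded degree and bounded domain size.

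Apply Proposition 6(2) with $m=\Theta(N^\sigma)$, and then apply Theorem 1. Choose the constant $\sigma>0$ so small that both $f(k)$ and the factor $2^{m^{O(1)}}$ are $2^{O(N/m)}$. The reduction then takes time $2^{O((N/m)\log m)}$, which also bounds $L$. The total running time is
$$2^{O(N\,m^{a/\alpha-1}\log m)}.$$
This is $2^{O(N^{1-\delta})}$ for any $0<\delta<\sigma(1-a/\alpha)$. □

**Proof of Theorem 3:** We use the grid encoding of Clique due to Marx [13]. Given a graph and an integer $\ell$, put a switch at $(2i,2j)$ for $1\le i,j\le\ell$. Put a hub at every integer point at distance 1 from a switch, adjacent to the switches at that distance.

A state is an ordered pair of vertices of the graph. It has energy 0 if $i=j$ and the two vertices are equal, or if $i\ne j$ and they are adjacent. Otherwise it has energy 1. Hubs between switches with the same $i$ are links on the first vertex. Hubs between switches with the same $j$ are links on the second. Hubs of degree one contribute nothing. The network is feasible exactly when the graph has an $\ell$-clique.

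Scale the picture by $1/(8\ell)$. The discs of radius $\rho=1/(16\ell)$ around the vertices form a suitable packing. Run the construction in the proof of Lemma 6 on it. No rounding or search is needed, and $r=r'=1/2$ on every edge.

Make the same choices at every switch. The layout then consists of translates of one pattern, which is described by a constant number of rationals with $O(\log\ell)$ bits. So it has bound $\ell^{O(1)}$, and Lemma 7 gives a polynomial-time reduction. □

## 5. Discussion

We have shown that $k$ clusters in the plane can simulate $\Omega(k^{\alpha})$ arbitrary binary constraints, where $\alpha=0.6949\ldots$, and that planar k-means is NP-hard at nearly the least possible spread. Several questions remain.

- What is the right exponent? The algorithm of [3] leaves a large gap above $k^\alpha$. The constant $\alpha$ comes from the two recursive patterns of Lemma 2, and we do not claim that they are optimal. Wires as in that lemma with $O(d^{c'})$ vertices, for any $1<c'<c$, would raise it to $1/c'$.
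- Our instances have small spread, but their coordinates have high precision. Some such feature is to be expected, since polynomially bounded integer coordinates allow exponent $O(\sqrt k)$ [4]. How does the exponent grow with the number of bits per coordinate?
- Can the factor $n^\varepsilon$ in the spread be removed from Theorem 1?

The cost gap in Theorem 1 can be far smaller than any fixed inverse polynomial in $n$. The theorem therefore concerns exact computation, and is compatible with the known approximation schemes.
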